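# RATE-OPTIMAL GOAL-ORIENTED SELECTION OF POINTWISE STATE CONSTRAINTS IN ELLIPTIC OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive choice of the points at which a state constraint is enforced is analyzed for tracking-type distributed control of the Poisson equation in two and three dimensions. The upper bound on the state is continuous and positive on the boundary, and nothing is assumed about the active set. Greedy algorithms are shown to approximate the optimal value at every algebraic rate that the best possible choice of points can achieve. In three dimensions it suffices to add one point at a time, selected by an explicit dual-weighted constraint violation. In two dimensions this rule loses at most a logarithm, and a search over groups of four points removes the loss. The resulting error after $k$ steps is always $O(k^{-4/n})$ in dimension $n$. It is smaller for lower dimensional active sets, and it decays geometrically for finitely supported multipliers. The state equation is either solved exactly or discretized on a fixed quasi-uniform mesh of a convex domain, with constants independent of the mesh size. Three-dimensional examples show that adding the most violated constraint can take exponentially more steps.

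**AMS subject classifications.** 49M25, 65K10, 65N30, 90C34, 41A46

**Key words.** pointwise state constraints, goal-oriented adaptivity, exchange method, optimal convergence rates, weak submodularity, Lipschitz selection

## 1. Introduction

The subject of this paper is the number and the location of the points at which a state constraint has to be enforced. We work with the model problem

$$
\left\{\begin{array}{ll}
\text{minimize} & J(y,u)=\frac12\|y-z\|_{0,\Omega}^2+\frac\alpha2\|u\|_{0,\Omega}^2\quad\text{over }(y,u)\in H_0^1(\Omega)\times L^2(\Omega),\\
\text{subject to} & -\Delta y=u+f\ \text{ in }\Omega,\\
& y\le b\ \text{ in }\bar\Omega .
\end{array}\right. \tag{P}
$$

Here $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded Lipschitz domain, $\alpha>0$, $f,z\in L^2(\Omega)$, and

$$
b\in C(\bar\Omega),\qquad b>0\ \text{ on }\Gamma=\partial\Omega. \tag{1.1}
$$

Problem (P) has a unique solution $(y^*,u^*)$, with optimal value $J^*$. Its Lagrange multiplier $\lambda^*$ is a nonnegative measure on the active set $\{y^*=b\}$; see [6].

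A computation imposes the bound on a finite set $X$ only. Let $J_X$, $(y_X,u_X)$ and $\lambda_X$ be the value, solution and multiplier of this relaxed problem. With the objective as the goal, the error, the best error with $K$ points, and the least number of points needed for the tolerance $\varepsilon$ are

$$
e(X)=J^*-J_X,\qquad \sigma_K=\inf_{\#Y\le K}e(Y),\qquad N(\varepsilon)=\min\{\#Y: e(Y)\le\varepsilon\}. \tag{1.2}
$$

The last two quantities depend on the unknown multiplier, which may live on an open set, on a curve, or on a few points. We ask whether an algorithm can match them without this knowledge.

Goal-oriented adaptivity in optimal control goes back to [1]. It was carried over to state constraints in [2, 15] and by Hintermüller and Hoppe [17]. The latter authors isolate the mismatch in complementarity, that is, the discrete constraint residual weighted by $\lambda^*$. Using [3], they approximate it separately for active sets with smooth boundary and for active sets that are curves. Reliable estimators are derived in [20]. None of these works compares the adaptively generated constraint points with the best ones.

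Adding constraints one at a time is the exchange method of semi-infinite programming [16], which normally selects the most violated constraint. For closely related problems over measures, the general error bound after $k$ steps is $O(1/k)$ [5, 8]. Linear convergence is known for finitely supported solutions under smoothness and nondegeneracy conditions [12, 19]. Faster algebraic rates are available for greedy methods with coefficients of arbitrary sign [23, 25]. Their proofs use the orthogonality of the residual to all previously selected elements, which is lost for inequality constraints.

Our results rest on two inequalities for the *gain* $g_X(Y)=J_{X\cup Y}-J_X$. For all finite sets $X$ and $Y$ we prove

$$
g_X(Y)\lesssim\sum_{x\in Y}g_X(\{x\})\qquad\text{if }n=3, \tag{1.3}
$$

$$
g_X(Y)\lesssim \#Y\max_{Z\subset Y,\ \#Z\le4}g_X(Z)\qquad\text{if }n=2. \tag{1.4}
$$

For $n=3$, the gain of one point is moreover equivalent to its constraint violation times an explicit weight formed from $\lambda_X$.

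Property (1.3) is called weak submodularity [7]. It is usually deduced from restricted strong convexity [9], which fails here because Dirac measures at nearby points are almost parallel. We use the sign of the multiplier instead. In the plane (1.3) is false, and the proof of (1.4) relies on a Helly-type theorem for Lipschitz selections [11, 22].

As a consequence, a greedy algorithm that adds one point per step for $n=3$, and up to four for $n=2$, reaches the tolerance $\varepsilon$ after

$$
k(\varepsilon)\lesssim N(\varepsilon/2)+N(\varepsilon)+N(2\varepsilon)+N(4\varepsilon)+\cdots \tag{1.5}
$$

steps. Thus it attains every algebraic rate of $\sigma_K$, and for every instance it needs at most $N(\varepsilon/2)$ steps up to a logarithmic factor. Its error is always $O(k^{-4/n})$. For an active set contained in finitely many $d$-dimensional Lipschitz graphs it is $O(k^{-1-(4-n)/d})$. It decays geometrically whenever $\lambda^*$ has finite support. To our knowledge, these are the first optimality results for an adaptive choice of state constraints by an exchange method.

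The results count steps and constraint points, not arithmetic operations. The search over four points is expensive, and for the explicit one-point rule in the plane we obtain (1.5) only with an extra logarithm. The state equation is solved exactly or on a fixed mesh; mesh refinement is not analyzed.

Section 2 gives two representations of the gain, and section 3 proves (1.3) and (1.4). Section 4 contains the algorithm, its optimality, the rates and the finite element version. The examples of section 5 show that (1.5) fails for the most violated constraint and that (1.3) fails in the plane.

**Notation.** We write $\|\cdot\|_{0,\Omega}$ for the norm of $L^2(\Omega)$ and $\|\cdot\|_k$ for that of $H^k(\mathbb R^n)$. The ball $B(x,r)$ is open. The set $M_+(X)$ consists of the finite nonnegative measures on $X$, and $\langle\mu,v\rangle=\int v\,d\mu$. A dyadic cube of level $j$ has side $2^{-j}$. The relation $a\lesssim a'$ means $a\le Ca'$, and $\approx$ means that both inequalities hold. Unless stated otherwise, $C$ depends only on $\Omega$, $\alpha$, the marking parameter of section 4, upper bounds for $\|f\|_{0,\Omega}$, $\|z\|_{0,\Omega}$, $\max|b|$ and $1/\min_\Gamma b$, and a modulus of continuity of $b$.

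## 2. Primal-dual representation of the gain

We eliminate the control and use the Hilbert space

$$
V=\{v\in H_0^1(\Omega):\Delta v\in L^2(\Omega)\},\qquad a(v,v')=(v,v')_{0,\Omega}+\alpha(\Delta v,\Delta v')_{0,\Omega},
$$

with norm $\|\cdot\|_a$ and dual norm $\|\cdot\|_*$. It embeds into $H^2_{\rm loc}(\Omega)$ and into $C^{0,\beta}(\bar\Omega)$ for some $\beta\in(0,1)$ [14, Theorems 8.8 and 8.29]. Up to an additive constant, the objective equals $\frac12\|y-y_\emptyset\|_a^2$, where $y_\emptyset$ is the unconstrained optimal state.

By (1.1) there is $\hat y\in C_c^\infty(\Omega)$ with $\hat y<b$ on $\bar\Omega$. Hence, for every closed $X\subset\bar\Omega$, the state $y_X$ is characterized by the existence of $\lambda_X\in M_+(X)$ with

$$
a(y_\emptyset-y_X,v)=\langle\lambda_X,v\rangle\quad\forall v\in V, \tag{2.1a}
$$

$$
\rho_X:=y_X-b\le0\ \text{ on }X,\qquad \rho_X=0\ \text{ on }\operatorname{supp}\lambda_X . \tag{2.1b}
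$$

We have $\|y_X-y_\emptyset\|_a\le\|\hat y-y_\emptyset\|_a$ and $\langle\lambda_X,b-\hat y\rangle=a(y_\emptyset-y_X,y_X-\hat y)$. Therefore

$$
\|y_X\|_a\lesssim1,\qquad \lambda_X(\bar\Omega)\le\Lambda\lesssim1, \tag{2.2}
$$

with $\Lambda$ independent of $X$.

In particular, the states are uniformly Hölder continuous. By (1.1) there is a compact set $D\subset\Omega$ such that $y_X<b$ outside $D$ for every $X$. Consequently $J_X=J_{X\cap D}$ and $J^*=J_D$, and we may assume that all sets of constraint points lie in $D$. Multiplication by a fixed cutoff function gives the following property.

**(T)** *Every $v\in V$ agrees on $D$ with some $\varphi\in H^2(\mathbb R^n)$ satisfying $\|\varphi\|_2\lesssim\|v\|_a$. Every $\varphi\in H^2(\mathbb R^n)$ agrees on $D$ with some $v\in V$ satisfying $\|v\|_a\lesssim\|\varphi\|_2$.*

Thus $\|\mu\|_*\approx\|\mu\|_{-2}$ for signed measures on $D$. Up to the end of section 4.2 we use only the quadratic form of the objective, (2.1), (2.2) and (T).

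**THEOREM 2.1.** *For closed sets $X,Y\subset D$,*

$$
J_Y-J_X=\min\Big\{\tfrac12\|v\|_a^2+\langle\lambda_X,v\rangle:\ v\in V,\ v\ge\rho_X\text{ on }Y\Big\} \tag{2.3}
$$

*and*

$$
J_Y-J_X=\max\Big\{\langle\mu,\rho_X\rangle-\tfrac12\|\mu-\lambda_X\|_*^2:\ \mu\in M_+(Y)\Big\}. \tag{2.4}
$$

*The extrema are attained at $v=y_X-y_Y$ and $\mu=\lambda_Y$.*

*Proof.* By (2.1a), the objective at $y_X-v$ equals $J_X+\langle\lambda_X,v\rangle+\frac12\|v\|_a^2$. This state satisfies the bound on $Y$ exactly when $v\ge\rho_X$ on $Y$, which gives (2.3). For such $v$ and any $\mu\in M_+(Y)$,

$$
\tfrac12\|v\|_a^2+\langle\lambda_X,v\rangle\ge\tfrac12\|v\|_a^2-\langle\mu-\lambda_X,v\rangle+\langle\mu,\rho_X\rangle\ge\langle\mu,\rho_X\rangle-\tfrac12\|\mu-\lambda_X\|_*^2 .
$$

By (2.1) for $X$ and $Y$, both inequalities are equalities for $v=y_X-y_Y$ and $\mu=\lambda_Y$. □

**REMARK 2.1.** For $Y=D$, formula (2.4) reads

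$$
e(X)=\langle\lambda^*,y_X-b\rangle-\tfrac12\|y^*-y_X\|_a^2 .
$$

This is the counterpart of [17, Theorem 2.1]. It yields the stopping test $e(X)\le\Lambda\max\rho_X^+$, where $\rho_X^+=\max\{\rho_X,0\}$. Exchanging the roles of the two sets gives

$$
e(Y)=\min_{\mu\in M_+(Y)}\Big(\tfrac12\|\lambda^*-\mu\|_*^2+\langle\mu,b-y^*\rangle\Big), \tag{2.5}
$$

with minimizer $\lambda_Y$. Hence the goal error also controls the solution:

$$
\|y^*-y_Y\|_{0,\Omega}^2+\alpha\|u^*-u_Y\|_{0,\Omega}^2=\|\lambda^*-\lambda_Y\|_*^2\le2e(Y). \tag{2.6}
$$

## 3. Dual-weighted estimates of the gain

### 3.1. The weighted violation

For $0<r\le1$ put

$$
\kappa(r)=r\quad(n=3),\qquad \kappa(r)=r^2(1-\log r)\quad(n=2).
$$

This function is increasing, with $\kappa(1)=1$, $\kappa(r)\le r$ and $\kappa(r)\le4\kappa(r/2)$. For $0<|x-x'|\le1$ the Fourier transform gives

$$
\|\delta_x-\delta_{x'}\|_{-2}^2\approx\int_{\mathbb R^n}\frac{1-\cos(\xi\cdot(x-x'))}{(1+|\xi|^2)^2}\,d\xi\approx\kappa(|x-x'|). \tag{3.1}
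$$

We define the *dual weight* and the *weighted violation* at $x$ by

$$
\omega_X(x)=\rho_X^+(x)+\sup_{0<r\le1}\min\Big\{\lambda_X(B(x,r)),\frac{\rho_X^+(x)}{\kappa(r)}\Big\},\qquad
\eta_X(x)=\rho_X^+(x)\,\omega_X(x). \tag{3.2}
$$

The weight measures how much multiplier mass can profitably be moved to $x$. It is computed from the violation at $x$, the masses of the atoms of $\lambda_X$ and their distances to $x$. No further differential equation has to be solved.

The following lemma is a form of the atomic estimates of [13].

**LEMMA 3.1.** *Let $Y\subset\mathbb R^n$ be finite, and let $c_x\ge0$ and $r_x\in(0,1]$ for $x\in Y$. Then there is $\psi\in C_c^\infty(\mathbb R^n)$ with*

$$
\psi(x)\ge c_x\quad(x\in Y),\qquad 0\le\psi\le\sum_{x\in Y}c_x\mathbf 1_{B(x,r_x)},\qquad \|\psi\|_2^2\lesssim\sum_{x\in Y}c_x^2r_x^{n-4}.
$$

*Proof.* Fix a smooth $\zeta$ with $0\le\zeta\le1$, equal to one on $[0,1]^n$ and supported in $(-\frac12,\frac32)^n$. Let $\zeta_Q$ be its copy adapted to the dyadic cube $Q$. Let $Q_x\ni x$ be a dyadic cube with side in $(r_x/8,r_x/4]$, so that $\operatorname{supp}\zeta_{Q_x}\subset B(x,r_x)$. For each cube that occurs, put $c_Q=\max\{c_x:Q_x=Q\}$, and set $\psi=\sum_Qc_Q\zeta_Q$. The pointwise claims follow.

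Let $\psi_j$ be the part of the sum of level $j$, and let $E_j^2=2^{j(4-n)}\sum c_Q^2$, summed over that level. Within a level the supports have bounded overlap, so $\|\psi_j\|_m\lesssim2^{j(m-2)}E_j$ for $m=1,3$. For $i\le j$ this gives

$$
|(\psi_i,\psi_j)_{H^2}|\lesssim\|\psi_i\|_3\|\psi_j\|_1\lesssim2^{i-j}E_iE_j .
$$

Summation yields $\|\psi\|_2^2\lesssim\sum_jE_j^2$. □

**THEOREM 3.2.** *Let $X,Y\subset D$ be finite and $x\in D$. Then*

$$
\eta_X(x)\lesssim g_X(\{x\}), \tag{3.3}
$$

*and*

$$
g_X(Y)\lesssim
\begin{cases}
\displaystyle\sum_{x\in Y}\eta_X(x), & n=3,\\[3mm]
\displaystyle\sum_{x\in Y}\eta_X(x)\log\big(2+1/\eta_X(x)\big), & n=2,
\end{cases} \tag{3.4}
$$

*where terms with $\eta_X(x)=0$ are omitted. In particular, (1.3) holds.*

*Proof.* For (3.3) we may assume $\rho:=\rho_X(x)>0$. Let $B=B(x,r)$ with $r\le1$ and $\lambda_X(B)>0$, and let $\pi$ be the restriction of $\lambda_X$ to $B$, normalized to mass one. For $0\le t\le\lambda_X(B)$, the measure $\lambda_X+t(\delta_x-\pi)$ belongs to $M_+(X\cup\{x\})$. By (2.1b), (2.4) and (3.1),

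$$
g_X(\{x\})\ge t\rho-\tfrac12Ct^2\kappa(r)
$$

with some $C\ge1$. The choice $t=C^{-1}\min\{\lambda_X(B),\rho/\kappa(r)\}$ gives $g_X(\{x\})\ge t\rho/2$. In the same way, the measures $\lambda_X+t\delta_x$ give $g_X(\{x\})\gtrsim\rho^2$. This proves (3.3).

For (3.4), consider $x\in Y$ with $c_x:=\rho_X(x)>0$. Let $r_x$ be the largest $r\in\{1,\frac12,\frac14,\dots\}$ with $\lambda_X(B(x,r))\le c_x/\kappa(r)$. If $r_x=1$, then $c_x/\kappa(r_x)\le\omega_X(x)$. Otherwise the inequality fails at $2r_x$, so that $c_x/\kappa(2r_x)\le\omega_X(x)$. In both cases

$$
c_x\,\lambda_X(B(x,r_x))\le\frac{c_x^2}{\kappa(r_x)}\le4\eta_X(x). \tag{3.5}
$$

Apply Lemma 3.1 to these points. The resulting $\psi$ is nonnegative, and hence $\psi\ge\rho_X$ on all of $X\cup Y$. By (T) and (2.3),

$$
g_X(Y)\lesssim\|\psi\|_2^2+\langle\lambda_X,\psi\rangle\lesssim\sum_x\Big(c_x^2r_x^{n-4}+c_x\lambda_X(B(x,r_x))\Big).
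$$

For $n=3$ the claim follows from (3.5).

For $n=2$, each term is bounded by a multiple of $\eta_X(x)(1-\log r_x)$. If $r_x<1$, then $c_x<\Lambda\kappa(2r_x)\lesssim r_x$. By (2.2) we also have $\eta_X(x)\le c_x(c_x+\Lambda)\lesssim c_x$. Hence $1-\log r_x\lesssim\log(2+1/\eta_X(x))$. □

### 3.2. The planar case

The logarithm in (3.4) cannot be dropped; see Example 2. It arises because an $H^2$-function in the plane can change its slope cheaply over many scales. The slopes required by different points therefore have to be chosen consistently. For this we use a theorem of Shvartsman [22], which is also contained in [11, Theorem 1.1].

**Selection theorem.** *Let $I$ be a metric space, and let $F(\iota)\subset\mathbb R^2$ be nonempty, compact and convex for each $\iota\in I$. Suppose that the restriction of $F$ to any set of at most four points has a selection with Lipschitz constant at most one. Then $F$ has a selection on $I$ whose Lipschitz constant is bounded by an absolute constant.*

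The next lemma is the main step. Its proof combines the selection theorem with a Whitney-type gluing construction [24, Chapter VI], as used for Sobolev extension problems in [10]. The radius in Step 2 is modeled on the critical radius in the theory of Schrödinger operators [21].

**LEMMA 3.3.** *Let $\nu$ be a finite nonnegative measure on $\mathbb R^2$, and put*

$$
[\varphi]=\max\{\|\varphi\|_2,\langle\nu,|\varphi|\rangle\}.
$$

*Let $\mathcal C\subset H^2(\mathbb R^2)$ be closed and convex, with $[\varphi]\le1$ on $\mathcal C$. Let $Y\subset\mathbb R^2$ consist of $K\ge1$ points, and let $\rho:Y\to\mathbb R$. Suppose that for every $Z\subset Y$ with $\#Z\le4$ some $\varphi\in\mathcal C$ satisfies $\varphi\ge\rho$ on $Z$. Then there is $\psi\in H^2(\mathbb R^2)$ with*

$$
\psi\ge\rho\ \text{ on }Y,\qquad \psi\ge\min\Big\{0,\inf_{\varphi\in\mathcal C}\varphi\Big\}\ \text{ on }\mathbb R^2,\qquad \|\psi\|_2^2+\langle\nu,|\psi|\rangle\lesssim K .
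$$

*The constant is absolute.*

*Proof.* **Step 1 (selection of slopes).** For $(x,j)\in I:=Y\times\mathbb N_0$, let $A_{x,j}\varphi\in\mathbb R^2$ be the mean of $\nabla\varphi$ over $B(x,2^{-j})$. We equip $I$ with the metric $\|A_\iota-A_{\iota'}\|$, where the norm is that of operators from $H^2(\mathbb R^2)$ to $\mathbb R^2$.

By the Cauchy–Schwarz inequality, the means of $v\in H^1(\mathbb R^2)$ over concentric circles of radii $r$ and $r'$ differ by at most $|\log(r/r')|^{1/2}\|\nabla v\|_0$. Averaging over the radii, and using the Poincaré inequality to move the center, we obtain

$$
\|A_{x,j}-A_{x',j'}\|\lesssim(1+|j-j'|)^{1/2}\qquad\text{if }|x-x'|\le100\cdot2^{-\min\{j,j'\}}. \tag{3.6}
$$

Define

$$
F(x,j)=\{A_{x,j}\varphi:\ \varphi\in\mathcal C,\ \varphi(x)\ge\rho(x)\}.
$$

These sets are nonempty and convex. They are compact because $\mathcal C$ is weakly compact. Four indices involve at most four points of $Y$. If $\varphi\in\mathcal C$ dominates $\rho$ at these points, then $\iota\mapsto A_\iota\varphi$ is a selection on the four indices with Lipschitz constant at most one.

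The selection theorem therefore provides functions $\varphi_{x,j}\in\mathcal C$ with

$$
\varphi_{x,j}(x)\ge\rho(x),\qquad |A_\iota\varphi_\iota-A_{\iota'}\varphi_{\iota'}|\lesssim\|A_\iota-A_{\iota'}\|.
$$

By the triangle inequality, for all $\iota,\iota',\iota''\in I$,

$$
|A_{\iota''}(\varphi_\iota-\varphi_{\iota'})|\lesssim\|A_{\iota''}-A_\iota\|+\|A_{\iota''}-A_{\iota'}\|. \tag{3.7}
$$

**Step 2 (slopes control values).** Let

$$
R(x)=\sup\{r\in(0,1]:\ r\,\nu(B(x,r))\le1\}.
$$

This function is positive and, by inclusion of balls, 1-Lipschitz. Since the balls are open,

$$
R(x)\,\nu(B(x,R(x)))\le1. \tag{3.8}
$$

For each $\varphi\in H^2(\mathbb R^2)$, the ball $B(x,2R(x))$ contains a point at which $|\varphi|\lesssim R(x)[\varphi]$. If $R(x)=1$, this is the Sobolev embedding. Otherwise the ball has $\nu$-measure at least $1/(2R(x))$, and we take a point at which $|\varphi|$ does not exceed its $\nu$-mean over the ball.

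Now let $(x,j)\in I$ and $r=2^{-j}$, assume $R(x)\le25r$, and put $B=B(x,100r)$. By the Poincaré and Sobolev inequalities, there is an affine function $P$ with gradient $A_{x,j}\varphi$ such that

$$
\sup_B|\varphi-P|+\|\nabla(\varphi-P)\|_{0,B}\lesssim r\|\varphi\|_2 .
$$

The point just found lies in $B$, so $\sup_B|P|\lesssim r(|A_{x,j}\varphi|+[\varphi])$. Consequently,

$$
r^{-1}\sup_B|\varphi|+\|\theta\varphi\|_2\lesssim|A_{x,j}\varphi|+[\varphi] \tag{3.9}
$$

for every smooth $\theta$ supported in $B$ with $|\nabla^m\theta|\lesssim r^{-m}$ for $m=0,1,2$.

**Step 3 (squares and representatives).** The function

$$
w(\xi)=\min_{x\in Y}\big(|\xi-x|+R(x)\big)
$$

is 1-Lipschitz, has a positive minimum, and equals $R$ on $Y$. Tile the plane by the maximal dyadic squares $Q$ whose side $\ell_Q$ satisfies $10\ell_Q\le\inf_Qw$. Maximality gives

$$
10\ell_Q\le w\le23\ell_Q\quad\text{on }\bar Q . \tag{3.10}
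$$

Hence the levels of touching squares differ by at most one. Choose a smooth partition of unity $\theta_Q\ge0$ such that $\theta_Q$ is supported in the concentric square $Q^*=\frac98Q$ and $|\nabla^m\theta_Q|\lesssim\ell_Q^{-m}$ for $m\le2$. The square $Q^*$ meets only $Q$ and the squares touching it. By (3.10),

$$
9\ell_Q\le R(x)\le24\ell_Q\qquad\text{if }x\in Y\cap Q^*. \tag{3.11}
$$

Choose nested sets $Y_0\subset Y_1\subset\dots\subset Y$, where $Y_j$ is maximal among the subsets whose points have mutual distance at least $2^{-j}$. Every point of $Y$ is within $2^{-j}$ of $Y_j$. By (3.10), each square $Q$ of level $j\ge0$ can therefore be assigned a *representative* $x_Q\in Y_j$ with

$$
\operatorname{dist}(x_Q,Q)+R(x_Q)\le25\cdot2^{-j}. \tag{3.12}
$$

There are finitely many such squares, and only a bounded number share both level and representative.

Call a square $Q$ of nonnegative level *special* if

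1. its level is zero, or
2. $Q^*$ meets $Y$, or
3. it touches a square of nonnegative level with a different representative.

There are $O(K)$ special squares. This is clear for the first two kinds. For the third, let $Q$ have level $j$, and let $Q'$ be the other square. Let $i$ be the first index for which $Y_i$ contains both $x_Q$ and $x_{Q'}$. Then

$$
i\le j+1,\qquad 2^{-i}\le|x_Q-x_{Q'}|\lesssim2^{-j},
$$

so $|i-j|\lesssim1$. One of the two representatives, say $x$, appears for the first time in $Y_i$, and we charge $Q$ to $x$. The point $x$ determines $i$, and $\operatorname{dist}(x,Q)\lesssim2^{-j}$. Thus each point is charged a bounded number of times.

**Step 4 (gluing).** Mark the pair $(x_Q,j)$ for every special square $Q$, where $j$ is its level. For every representative $x$, mark also the pairs formed with the smallest and the largest level at which $x$ represents a square. There are $O(K)$ marked pairs.

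If $(x,j)$ is marked, put $\Phi_{x,j}=\varphi_{x,j}$. If $p<q$ are consecutive marked levels of $x$, interpolate:

$$
\Phi_{x,j}=\frac{q-j}{q-p}\,\varphi_{x,p}+\frac{j-p}{q-p}\,\varphi_{x,q},\qquad p\le j\le q .
$$

Set $\Phi_Q=\Phi_{x_Q,j}$ for squares of level $j\ge0$, and $\Phi_Q=0$ for all others. Define

$$
\psi_0=\sum_Q\theta_Q\Phi_Q .
$$

At every point, $\psi_0$ is a convex combination of zero and the functions $\varphi_\iota$ with marked index. Hence

$$
\psi_0\ge\min\Big\{0,\inf_{\varphi\in\mathcal C}\varphi\Big\},\qquad \langle\nu,|\psi_0|\rangle\le\sum_{\iota\text{ marked}}\langle\nu,|\varphi_\iota|\rangle\lesssim K. \tag{3.13}
$$

On $Q$ we have $\psi_0=\Phi_Q+\sum_{Q'}\theta_{Q'}(\Phi_{Q'}-\Phi_Q)$, where $Q'$ runs through the squares touching $Q$. Therefore

$$
\|\psi_0\|_2^2\lesssim\sum_Q\|\Phi_Q\|_{H^2(Q)}^2+\sum_{Q,Q'\text{ touching}}\|\theta_{Q'}(\Phi_{Q'}-\Phi_Q)\|_2^2 . \tag{3.14}
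$$

The squares do not overlap, so by convexity the first sum is at most $\sum_{\iota\text{ marked}}\|\varphi_\iota\|_2^2\lesssim K$. The nonzero terms of the second sum fall into three cases.

*Case 1 (levels $0$ and $-1$).* There are $O(K)$ such pairs. Each contributes $O(1)$, because $\|\Phi_Q\|_2\le1$ for all $Q$.

*Case 2 (different representatives).* Both squares are special, so there are $O(K)$ such pairs. If their levels are $j$ and $j'$, then $\Phi_Q=\varphi_{x_Q,j}$ and $\Phi_{Q'}=\varphi_{x_{Q'},j'}$. By (3.6) and (3.7), $|A_{x_Q,j}(\Phi_{Q'}-\Phi_Q)|\lesssim1$. Estimate (3.9) applies because of (3.12), and shows that the pair contributes $O(1)$.

*Case 3 (same representative $x$, different levels).* Both levels lie in an interval $[p,q]$ bounded by consecutive marked levels of $x$. With $L=q-p$,

$$
\Phi_{Q'}-\Phi_Q=\pm L^{-1}(\varphi_{x,p}-\varphi_{x,q}).
$$

By (3.6) and (3.7), $|A_{x,j}(\varphi_{x,p}-\varphi_{x,q})|\lesssim L^{1/2}$ for $p\le j\le q$. By (3.9), the pair contributes $O(1/L)$ to (3.14). Each interval accounts for $O(L)$ pairs, and there are $O(K)$ intervals.

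Altogether $\|\psi_0\|_2^2\lesssim K$.

**Step 5 (correction on $Y$).** Let $x\in Y$ and $\theta_Q(x)\ne0$. By (3.11), the level $j$ of $Q$ is nonnegative. Thus $Q$ is special and $\Phi_Q=\varphi_{x_Q,j}$. By (3.6) and (3.7), $|A_{x,j}(\Phi_Q-\varphi_{x,j})|\lesssim1$. Now (3.9) and (3.11) give

$$
|\Phi_Q(x)-\varphi_{x,j}(x)|\lesssim R(x).
$$

Since $\varphi_{x,j}(x)\ge\rho(x)$, we conclude that $\psi_0(x)\ge\rho(x)-CR(x)$ on $Y$.

Let $\psi_1\ge0$ be the function of Lemma 3.1 for $c_x=CR(x)$ and $r_x=R(x)$. Then $\|\psi_1\|_2^2\lesssim K$, and $\langle\nu,\psi_1\rangle\lesssim K$ by (3.8). In view of (3.13), the sum $\psi=\psi_0+\psi_1$ has all the required properties. □

**THEOREM 3.4.** *Let $n=2$. Then (1.4) holds for all finite sets $X,Y\subset D$.*

*Proof.* Let $g$ be the maximum in (1.4). If $g=0$, then $y_X\le b$ on $Y$ by uniqueness of the minimizers, and $g_X(Y)=0$. Assume $g>0$.

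For $Z\subset Y$ with $\#Z\le4$, formula (2.3) provides $v\ge\rho_X$ on $X\cup Z$ with $\frac12\|v\|_a^2+\langle\lambda_X,v\rangle\le g$. By (2.1b), $v\ge0$ on $\operatorname{supp}\lambda_X$. Hence

$$
\|v\|_a^2\le2g,\qquad \langle\lambda_X,|v|\rangle\le g .
$$

By (T), there is $M\approx\sqrt g$ such that the assumptions of Lemma 3.3 hold with

$$
\nu=\lambda_X/M,\qquad \rho=\rho_X/M,\qquad \mathcal C=\{\varphi:\ [\varphi]\le1,\ \varphi\ge\rho_X/M\text{ on }X\}.
$$

The resulting function satisfies $M\psi\ge\rho_X$ on $Y$. It does so on $X$ as well, because $\rho_X\le0$ there. Using (T) and (2.3) again, we find

$$
g_X(Y)\lesssim M^2\big(\|\psi\|_2^2+\langle\nu,|\psi|\rangle\big)\lesssim g\,\#Y .\qquad\square
$$

## 4. The adaptive algorithm

Fix $\Theta\in(0,1)$. Starting from $X_0=\emptyset$, we repeat the cycle

$$
\text{SOLVE}\ \Longrightarrow\ \text{ESTIMATE}\ \Longrightarrow\ \text{MARK}\ \Longrightarrow\ \text{ENRICH}.
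$$

The step SOLVE computes $y_{X_k}$ and $\lambda_{X_k}$. The steps ESTIMATE and MARK choose a set $Z_k$ by one of two rules.

**(W)** *Weighted violation:* $Z_k=\{x_k\}$, where $\eta_{X_k}(x_k)\ge\Theta\sup_x\eta_{X_k}(x)$.

**(F)** *Four points:* $\#Z_k\le4$ and $g_{X_k}(Z_k)\ge\Theta\sup_{\#Z\le4}g_{X_k}(Z)$.

The step ENRICH sets $X_{k+1}=X_k\cup Z_k$. Points without multiplier mass may be discarded after SOLVE, since this changes neither the value nor the multiplier. We write

$$
e_k=e(X_k),\qquad k(\varepsilon)=\min\{k:e_k\le\varepsilon\}.
$$

The sequence $e_k$ is nonincreasing. Since $\#X_k\le4k$, we have $e_k\ge\sigma_{4k}$.

### 4.1. Optimality

The passage from inequalities for the gain to a bound for the greedy method follows the classical argument of [18]; see also [7].

**THEOREM 4.1.** *Use rule (W) if $n=3$ and rule (F) if $n=2$. Then there is $c\in(0,1]$ with $c\gtrsim1$ such that*

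$$
e_k-e_{k+1}\ge\frac cK\,(e_k-\sigma_K)\qquad\text{for all }k\ge0,\ K\ge1. \tag{4.1}
$$

*For every $\varepsilon>0$,*

$$
k(\varepsilon)\lesssim\sum_{i\ge-1}N(2^i\varepsilon)\lesssim N(\varepsilon/2)\log(2+e_0/\varepsilon). \tag{4.2}
$$

*In particular:*

(a) *For every $s>0$, $\sigma_K=O(K^{-s})$ implies $e_k=O(k^{-s})$.*

(b) *If $\lambda^*$ is supported on $K\ge1$ points, then $e_k\le(1-c/K)^ke_0$.*

*If rule (W) is used for $n=2$, the bounds for $k(\varepsilon)$ in (4.2) hold with the additional factor $\log(2+1/\varepsilon)$.*

*Proof.* Let $\#Y\le K$. Theorem 3.2 for $n=3$, or Theorem 3.4 for $n=2$, gives

$$
e_k-e(Y)=J_Y-J_{X_k}\le g_{X_k}(Y)\lesssim K\,g_{X_k}(Z_k)=K(e_k-e_{k+1}).
$$

This proves (4.1).

Let $0<t<e_0$ and $K=N(t/2)\ge1$. This number is finite by Theorem 4.2(a) below, whose proof does not involve the algorithm. While $e_k\in(t,2t]$, each step reduces the error by at least $ct/(2K)$. Hence at most $1+2K/c$ indices satisfy $e_k\in(t,2t]$. Summing over $t=2^i\varepsilon<e_0$, $i\ge0$, gives the first inequality in (4.2). The second holds because $N$ is nonincreasing and vanishes on $[e_0,\infty)$.

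Under the assumption of (a), $N(t)=O(t^{-1/s})$. The sum in (4.2) is then bounded by a geometric series, and $k(\varepsilon)=O(\varepsilon^{-1/s})$. Under the assumption of (b), $\sigma_K=0$ by (2.5), and (4.1) applies.

Finally, consider rule (W) for $n=2$. With $t$ and $K$ as before, let $e_k\in(t,2t]$ and $\bar\eta=\sup_x\eta_{X_k}(x)$. The function $\tau\mapsto\tau\log(2+1/\tau)$ is increasing, so (3.4) yields

$$
t\lesssim K\bar\eta\log(2+1/\bar\eta).
$$

Theorem 4.2(a) gives $K\lesssim1+t^{-1/2}$. Together with (3.3), this implies

$$
e_k-e_{k+1}\gtrsim\bar\eta\gtrsim\frac{t}{K\log(2+K/t)}\gtrsim\frac{t}{K\log(2+1/t)} .
$$

The steps are now counted as before. □

Part (b) requires neither strict complementarity nor any growth of $b-y^*$ near the support of $\lambda^*$.

### 4.2. Rates and the size of the active set

For $0<d\le n$, we say that a compact set satisfies $(\mathrm C_d)$ if it meets at most $C\ell^{-d}$ dyadic cubes of side $\ell$, for every dyadic $\ell\le1$. Every compact subset of $\Omega$ satisfies $(\mathrm C_n)$. The constants in the next theorem also depend on those in its hypotheses, including the mass of $\lambda'$.

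**THEOREM 4.2.** *Let $\operatorname{supp}\lambda^*$ satisfy $(\mathrm C_d)$, and put $s=1+(4-n)/d$.*

(a) *We have $\sigma_K\lesssim K^{-s}$. In particular, $\sigma_K\lesssim K^{-4/n}$ holds without any assumption on $\lambda^*$.*

(b) *Suppose in addition that $\lambda^*\ge\lambda'$ for a nonzero measure $\lambda'\ge0$ with $\lambda'(B(x,r))\le Cr^d$ for all balls. Then $\sigma_K\gtrsim K^{-s}$.*

*Proof.* (a) We use the adaptive partition of Birman and Solomyak [4]. Let $\gamma=2-n/2$ and $0<\tau\le1$. Starting from the half-open unit cubes, split a dyadic cube $Q$ as long as $\lambda^*(Q)\ell_Q^\gamma>\tau$. At most $\min\{C\ell^{-d},\Lambda\ell^\gamma/\tau\}$ cubes of side $\ell$ are split. Summing over $\ell$, we see that the process ends with $O(\tau^{-d/(d+\gamma)})$ cubes of positive mass.

For each of them, Carathéodory's theorem provides a measure $\mu_Q\ge0$ on at most $n+1$ points of $\bar Q\cap\operatorname{supp}\lambda^*$ with the same mass and barycenter as $\lambda^*|_Q$. The difference annihilates affine functions, so the Bramble–Hilbert lemma gives

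$$
|\langle\lambda^*|_Q-\mu_Q,\varphi\rangle|\lesssim\lambda^*(Q)\ell_Q^\gamma\|\nabla^2\varphi\|_{0,Q}\le\tau\|\nabla^2\varphi\|_{0,Q}.
$$

The measure $\mu=\sum_Q\mu_Q$ has $O(\tau^{-d/(d+\gamma)})$ atoms, all in the active set. By (2.5), (T) and the Cauchy–Schwarz inequality,

$$
e(\operatorname{supp}\mu)\lesssim\|\lambda^*-\mu\|_{-2}^2\lesssim\tau^{2-d/(d+\gamma)}=\big(\tau^{-d/(d+\gamma)}\big)^{-s}.
$$

Choosing $\tau$ in terms of $K$ proves the claim for large $K$. The remaining values of $K$ are covered by $\sigma_K\le e_0\lesssim1$.

(b) Let $\mu$ be a signed measure on at most $K$ points of $D$. Choose a dyadic $\ell\approx K^{-1/d}$, and let $\zeta_Q$ be as in Lemma 3.1. Only $O(K)$ cubes of side $\ell$ have an atom of $\mu$ in $\operatorname{supp}\zeta_Q$. If $K\ell^d$ is a sufficiently small constant, these cubes carry at most half of the mass of $\lambda'$.

Let $\varphi$ be the sum of $\zeta_Q$ over the other cubes of side $\ell$ that meet $\operatorname{supp}\lambda^*$. Then $\langle\lambda^*-\mu,\varphi\rangle\ge\lambda'(D)/2$ and $\|\varphi\|_2^2\lesssim\ell^{n-4-d}$. Hence

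$$
\|\lambda^*-\mu\|_*^2\gtrsim\ell^{d+4-n}\approx K^{-s}. \tag{4.3}
$$

It remains to take $\mu=\lambda_Y$ in (2.6). □

**REMARK 4.1.** For rule (F) with $n=2$ and rule (W) with $n=3$, Theorems 4.1 and 4.2 give the following bounds for $e_k$. Curves and surfaces are understood as finite unions of Lipschitz graphs.

| Active set contained in | $n=2$ | $n=3$ |
|---|---|---|
| an arbitrary set | $k^{-2}$ | $k^{-4/3}$ |
| a surface | – | $k^{-3/2}$ |
| a curve | $k^{-3}$ | $k^{-2}$ |
| a finite set | geometric | geometric |

Each algebraic rate is best possible if $\lambda^*$ has a nonzero absolutely continuous part with respect to Lebesgue measure, surface measure or arc length, respectively. To see this, truncate the density and apply Theorem 4.2(b). The regular and the nonregular case of [17] are thus handled by one algorithm, which need not know which of them occurs. By (2.6), the control converges at half the stated orders.

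### 4.3. Finite element state equation

Let $\Omega$ be convex and polyhedral. Consider shape regular, quasi-uniform simplicial meshes of size $h$ with node set $\mathcal N_h$, and let $V_h\subset H_0^1(\Omega)$ be the space of linear finite elements. For $X\subset\mathcal N_h$, let $J_{h,X}$ be the minimum of $J$ over $V_h\times V_h$, subject to the Galerkin state equation and $y_h\le b$ on $X$.

We run the algorithm for this problem, with candidates restricted to the nodes. The quantities in (1.2) are now formed with subsets of $\mathcal N_h$ and with $J_h^*=J_{h,\mathcal N_h}$. We write $N_h$ for the counterpart of $N$.

**THEOREM 4.3.** *In this setting, Theorems 3.2, 3.4, 4.1 and the bound $\sigma_K\lesssim K^{-4/n}$ hold with constants independent of $h$. Moreover, there is*

$$
\epsilon_h\lesssim h^{1/2}+\sup_{|x-x'|\le h}|b(x)-b(x')|
$$

*such that $|J^*-J_h^*|\le\epsilon_h$ and $N_h(\varepsilon+2\epsilon_h)\le N(\varepsilon)$ for all $\varepsilon>0$.*

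*Proof.* Replace $V$ by $V_h$ and $\Delta$ by the discrete Laplacian $\Delta_h$. Let $I_h$ and $R_h$ be the nodal interpolation and the Ritz projection. For $v\in H^2(\Omega)\cap H_0^1(\Omega)$,

$$
\|I_hv-R_hv\|_{0,\Omega}\lesssim h^2\|v\|_{H^2(\Omega)},\qquad \|\Delta_hR_hv\|_{0,\Omega}\le\|\Delta v\|_{0,\Omega}. \tag{4.4}
$$

An inverse estimate then gives $\|\Delta_hI_hv\|_{0,\Omega}\lesssim\|v\|_{H^2(\Omega)}$.

Conversely, let $v_h\in V_h$, and let $v\in H^2(\Omega)\cap H_0^1(\Omega)$ solve $\Delta v=\Delta_hv_h$. Then $v_h=R_hv$, and (4.4) yields

$$
h^{n-4}\sum_{x\in\mathcal N_h}|v_h(x)-v(x)|^2\lesssim\|\Delta_hv_h\|_{0,\Omega}^2 .
$$

Correct $v$ at the interior nodes by disjoint smooth bumps of radius comparable to $h$. This produces a function in $H^2(\Omega)\cap H_0^1(\Omega)$ that has the nodal values of $v_h$ and whose norm is $\lesssim\|\Delta_hv_h\|_{0,\Omega}$.

With the strictly feasible state $I_h\hat y$, these two facts give (2.2), a compact set $D$ independent of $h$, and (T) on $D\cap\mathcal N_h$. The earlier proofs now apply with $D\cap\mathcal N_h$ in place of $D$.

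For the last claim, let $Y\subset\bar\Omega$ be closed, and form $Y_h$ by choosing a nearest node for each point of $Y$. For a control with $\|u\|_{0,\Omega}\lesssim1$, the exact state $y$ is bounded in $C^{0,1/2}(\bar\Omega)$. The Galerkin state $y_h$ differs from it by $O(h^{1/2})$ in the maximum norm. Thus the two objectives, and also $(y-b)(x)$ and $(y_h-b)(x')$ for $|x-x'|\le h$, differ by at most a quantity of the order stated for $\epsilon_h$.

Take the optimal control of either problem and form a convex combination with a strictly feasible control of the other. A weight of the same order restores feasibility. Projecting the control onto $V_h$ leaves the Galerkin state unchanged and does not increase the objective. Hence $|J_Y-J_{h,Y_h}|\le\epsilon_h$. Apply this to $Y=\bar\Omega$ and to a set realizing $N(\varepsilon)$. □

For $\varepsilon\ge8\epsilon_h$, the number of steps of the fully discrete algorithm is therefore bounded by a multiple of $\sum_{i\ge-2}N(2^i\varepsilon)$, in terms of the best constraint sets of the continuous problem. For rule (W) in the plane, the logarithmic factor of Theorem 4.1 has to be included.

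## 5. Examples

Both examples use $f=z=0$, so that $y_\emptyset=0$. Let $G:V^*\to V$ be the Riesz map. Given a compact set $E\subset\Omega$ and $\lambda\in M_+(E)$, put

$$
b=-G\lambda+C_0\operatorname{dist}(\cdot,E)^\beta,\qquad C_0>0 .
$$

Then (1.1) holds, $y^*=-G\lambda$ and $\lambda^*=\lambda$. For finite $X\subset E$, formulas (2.1) and (2.5) give

$$
2e(X)=\|\lambda-\lambda_X\|_*^2=\min_{\mu\in M_+(X)}\|\lambda-\mu\|_*^2,\qquad \rho_X=G(\lambda-\lambda_X)\ \text{ on }E. \tag{5.1}
$$

The Hölder seminorm of $G(\lambda-\lambda_X)$ is $\lesssim\|\lambda\|_*$. We fix $C_0$ larger than this bound, so that $\rho_X$ attains its maximum only in $E$. Within each family below, the functions $b$ are uniformly Hölder continuous and uniformly positive on $\Gamma$. All constants are therefore uniform.

**Example 1 (the most violated constraint).** Let $n=3$. Fix a closed ball $B\subset\Omega$ and a point $x_0\in\Omega\setminus B$. For a large integer $K$, choose $x_1$ with $|x_1-x_0|=K^{-6}$, and set

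$$
E=B\cup\{x_0,x_1\},\qquad \lambda=\delta_{x_0}+\delta_{x_1}+K^{-4}\,dx|_B .
$$

By (5.1), $e(\{x_0,x_1\})\lesssim K^{-8}$. If $X\subset E$ misses one of the two points, we test $\lambda-\lambda_X$ with a bump of radius $K^{-6}$ at that point and obtain

$$
e(X)\ge2c_0K^{-6} \tag{5.2}
$$

with $c_0>0$ independent of $K$. For $\varepsilon=c_0K^{-6}$ and large $K$ we have $N(\varepsilon/2)\le2$. By (4.2), rule (W) reaches this tolerance in $O(\log K)$ steps. We claim that adding a maximizer of $\rho_X$ in each step takes more than $K$ steps.

Suppose that $X\subset E$ has at most $K$ points and contains exactly one of $x_0,x_1$. The two cases are treated alike, so let it be $x_0$. By (5.1) and (3.1),

$$
\|\lambda-\lambda_X\|_*\le\|\lambda-2\delta_{x_0}\|_*\lesssim K^{-3}.
$$

Testing with a fixed bump that equals one near $x_0$ and vanishes on $B$ shows that $\lambda_X(\{x_0\})>0$. Hence $\rho_X(x_0)=0$, and

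$$
\rho_X(x_1)\le\|\delta_{x_1}-\delta_{x_0}\|_*\,\|\lambda-\lambda_X\|_*\lesssim K^{-6}. \tag{5.3}
$$

Put $\mu=K^{-4}dx|_B+2\delta_{x_0}-\lambda_X$, so that $\lambda-\lambda_X=\mu+\delta_{x_1}-\delta_{x_0}$. The proof of (4.3), applied to $dx|_B$, gives $\|\mu\|_*^2\gtrsim K^{-8-4/3}$. By complementarity and (5.1),

$$
\|\mu\|_*^2=K^{-4}\int_B\rho_X\,dx-\big(G\mu(x_1)-G\mu(x_0)\big). \tag{5.4}
$$

In a fixed neighborhood of $x_0$, the function $v=G\mu$ solves $\alpha\Delta^2v+v=m\delta_{x_0}$. Testing with the same bump gives $|m|\lesssim\|\mu\|_*$. By interior regularity, $v+m|x-x_0|/(8\pi\alpha)$ is locally bounded in $H^4$ by a multiple of $\|\mu\|_*$. Thus $v$ is Lipschitz near $x_0$, and

$$
|G\mu(x_1)-G\mu(x_0)|\lesssim K^{-6}\|\mu\|_* .
$$

Since $\|\mu\|_*\gtrsim K^{-14/3}$, this term can be absorbed into the left-hand side of (5.4). It follows that $\max_B\rho_X\gtrsim K^{-16/3}$, which exceeds the bound in (5.3) for large $K$. The next point therefore lies in $B$.

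By induction, none of $X_0,\dots,X_K$ contains both $x_0$ and $x_1$, and (5.2) proves the claim. So (4.2) does not hold with a uniform constant once the dual weight is removed from rule (W).

**Example 2 (single points in the plane).** Let $\Omega$ be the unit disc and $x_\pm=(\pm t,0)$ with $t>0$ small. Set

$$
E=\{0,x_+,x_-\},\qquad \lambda=\delta_{x_+}+\delta_{x_-},\qquad X=\{0\}.
$$

The measure $\lambda-2\delta_0$ annihilates affine functions, so $e(X)\lesssim t^2$ by (5.1) and the Bramble–Hilbert lemma. A bump of radius $t$ at $x_+$ gives the reverse inequality. Hence

$$
g_X(\{x_+,x_-\})=e(X)\approx t^2 .
$$

By symmetry and (5.1), $\rho_X(x_\pm)=\frac12\langle\lambda,\rho_X\rangle=e(X)$.

By (3.1) and (T), there is $v\in V$ with $v(x_+)-v(0)=1$ and $\|v\|_a^2\lesssim(t^2|\log t|)^{-1}$. After subtracting $v(0)$ times a fixed cutoff function, we may assume $v(0)=0$. Inserting $\rho_X(x_+)v$ into (2.3) and using symmetry, we find

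$$
g_X(\{x_+\})=g_X(\{x_-\})\lesssim\frac{t^2}{|\log t|}.
$$

Thus (1.3) fails for $n=2$. By (3.3), the logarithm in (3.4) cannot be removed either.
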